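# The Advantage of Neural Network Controllers over Linear Feedback under Worst-Case CVaR: Sharp Bounds and Limits of Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic constraints (QCs) and semidefinite programming (SDP) can verify worst-case Conditional Value-at-Risk (WC-CVaR) specifications for neural network controllers when only the mean and covariance of the uncertainty are known. This paper determines how much such controllers can gain over affine feedback. For linear systems with output feedback and risk level $\varepsilon$, we find the largest factor by which a causal nonlinear controller can increase the tolerable noise covariance. The factor is $\varepsilon+(1-\varepsilon)\gamma$, where $\gamma=n$ for state dimension $n$, $\gamma=4/\pi$ for symmetric two-sided constraints, and $\gamma=(2+o(1))\ln M$ for $M$ constraints. All three values hold for every horizon and are approached by networks with one hidden layer. We then show that the QC/SDP test misses most of this gain. With neuron-wise multipliers it certifies none. With repeated-nonlinearity multipliers it certifies at most a factor linear in the depth of the unrolled loop, whatever the width. Finally, no bound in terms of $n$ exists when WC-CVaR is replaced by chance constraints.

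**Index Terms.** Distributionally robust control, conditional value-at-risk (CVaR), affine policies, quadratic constraints, semidefinite programming, neural network verification.

## I. INTRODUCTION

A safety-critical controller must limit the severity of rare violations, often with little knowledge of the noise distribution. WC-CVaR addresses this need. It is the mean of the worst $\varepsilon$-fraction of outcomes [4], maximized over all distributions with a given mean and covariance [5]. Kishida [1] combined it with the QC/SDP method of Fazlyab, Morari and Pappas [2], [3], obtaining a linear matrix inequality (LMI) that verifies tail-risk specifications for neural network controllers. Synthesis was left as future work.

Over affine controllers, synthesis under WC-CVaR constraints is a convex program. A designer therefore needs to know how much better a neural network could do, and whether the LMI could confirm the improvement. Earlier comparisons of affine and nonlinear control fall into three groups:

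- (i) *Exact optimality.* Linear feedback is optimal for WC-CVaR constraints on centered ellipsoids [6], for several distributionally robust problems with expected costs [7]–[9], and for scalar robust control [10]. Within the affine class, history-dependent and Markovian controllers are compared in [15].
- (ii) *Suboptimality bounds.* Dimension-dependent guarantees are known in two-stage robust optimization [11]. Dual decision rules give bounds that are computed for each instance [12], [13].
- (iii) *Separations.* Under hard input bounds, a saturating network can provably outperform every linear controller [14].

To our knowledge, no a priori bound has been published for multistage problems with hyperplane or off-center ellipsoidal WC-CVaR constraints under moment ambiguity. These are the geometries that motivate [1]. Table I summarizes our answers.

**TABLE I.** Largest gain in tolerable covariance over affine feedback.

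| Setting | Gain | Status |
|---|---|---|
| State dimension $n$, stagewise constraints | $\varepsilon+(1-\varepsilon)n$ | exact |
| Symmetric pairs of hyperplanes | $\varepsilon+(1-\varepsilon)4/\pi$ | exact |
| $M$ convex quadratic constraints | $(2+o(1))(1-\varepsilon)\ln M$ | asymptotically exact |
| Certified with neuron-wise multipliers | $1$ | no gain |
| Certified with all multipliers of [1], depth $\ell$ | at most $\varepsilon+2e(\ell+1)(1-\varepsilon)$ | upper bound |
| Chance constraints, $n=2$ | unbounded | |

The contributions are the following:

- We convert any causal controller into a static feedback of the Kalman estimate. The result inherits all stagewise specifications at once, with an optimal loss that does not depend on the horizon (Theorem III.1).
- We find the sharp dimension-free losses for two-sided constraints and for $M$ constraints (Theorems III.2 and III.3).
- We bound the gain that the LMI of [1] can certify, independently of the width and the weights (Theorem III.4).
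- We show that the equivalence of WC-CVaR and chance constraints for quadratic losses [1], [5] fails without bound for neural controllers (Proposition IV.2).

The proofs use statistical linearization [17] and affine densities, which are related to the dual decision rules of [12], [13]. The main new ingredient is the test noise. For Theorem III.1, it is a white noise under which the normalized state estimate stays bounded at all times.

Section II gives the preliminaries and Section III the main results. Section IV treats applications and the extremal examples, and Section V concludes. Proofs are in the Appendix.

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $A^\dagger$ for the pseudoinverse, and $(x)^+=\max\{x,0\}$. A random vector $\psi$ is *symmetric* if $-\psi$ has the same law. Affine functions count as convex quadratic functions. The risk level $\varepsilon\in(0,1)$ is fixed, and
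$$
r:=\sqrt{\frac{1-\varepsilon}{\varepsilon}},\qquad \kappa(\gamma):=\varepsilon+(1-\varepsilon)\gamma .
$$
Thus $1/\varepsilon=1+r^2$ and $\kappa(\gamma)/\varepsilon=1+\gamma r^2$.

### B. Worst-Case Conditional Value-at-Risk

Let $\mathcal P_\kappa$ be the set of laws of $\xi\in\mathbb R^d$ with mean $0$ and covariance $\kappa I$. We call $\kappa$ the *noise level*. Other means and covariances will be absorbed into the system matrices.

**Definition II.1 (WC-CVaR [4], [5]).** For a measurable loss $L$,
$$
\mathcal R_\kappa[L]:=\sup_{\mathbb P\in\mathcal P_\kappa}\ \inf_{\beta\in\mathbb R}\Big\{\beta+\tfrac1\varepsilon\,\mathbb E_{\mathbb P}(L(\xi)-\beta)^+\Big\}.
$$

A law $\mathbb Q$ with mean $m$ and second moment $X=\mathbb E_{\mathbb Q}\xi\xi^\top$ is a *$\kappa$-tail law* if
$$
X+mm^\top/r^2\preceq(\kappa/\varepsilon)I. \tag{1}
$$
In particular,
$$
\|m\|\le r,\quad X\preceq\gamma r^2I\quad\Longrightarrow\quad \mathbb Q\text{ is a }\kappa(\gamma)\text{-tail law}. \tag{2}
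$$
The next lemma restates the standard dual representation of CVaR.

**Lemma II.1.** If $\mathbb Q$ is a $\kappa$-tail law and $L$ is $\mathbb Q$-integrable, then $\mathbb E_{\mathbb Q}L\le\mathcal R_\kappa[L]$. If $L$ has at most quadratic growth, then $\mathcal R_\kappa[L]$ is the supremum of these expectations.

*Proof:* See Appendix A. ∎

For $\kappa=1$ and $m=r\theta$, condition (1) says that the covariance is at most $(I-\theta\theta^\top)/\varepsilon$. At a fixed mean, the expectation of a convex quadratic $L$ increases with the covariance. Hence
$$
\mathcal R_1[L]=\sup_{\|\theta\|<1}\big\{\mathbb E L(\xi):\ \mathbb E\xi=r\theta,\ \operatorname{Cov}\xi=(I-\theta\theta^\top)/\varepsilon\big\}. \tag{3}
$$
For example, $\mathcal R_1[b+w^\top\xi]=b+r\|w\|$.

We construct tail laws by tilting. The covariance bound below is of Chapman–Robbins type [18].

**Lemma II.2.** Let $y$ and $\psi$ be random vectors with finite moments of all orders. Suppose that $\psi$ is symmetric and that $|m^\top\psi|$ is bounded by a constant less than one. Let $\mathbb Q$ have density $W=1+m^\top\psi$, and put
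$$
Y=\mathbb E\,y\psi^\top,\qquad \varphi=\psi/W,\qquad G=\mathbb E\,\frac{\psi\psi^\top}{1-(m^\top\psi)^2}.
$$

1. We have $\mathbb E_{\mathbb Q}y=\mathbb Ey+Ym$, $\ \mathbb E_{\mathbb Q}\varphi=0$, $\ \operatorname{Cov}_{\mathbb Q}(y,\varphi)=Y$ and $\operatorname{Cov}_{\mathbb Q}\varphi=G$.
2. If $\Sigma\succ0$ and $G\preceq\Sigma^{-1}$, then $\operatorname{Cov}_{\mathbb Q}y\succeq Y\Sigma Y^\top$.
3. If $(y,\psi)$ is symmetric, then $\mathbb E_{\mathbb Q}yy^\top=\mathbb E\,yy^\top$.

*Proof:* See Appendix A. ∎

## III. NEURAL AND AFFINE RISK-AWARE CONTROL

### A. System Model

Consider, up to an arbitrary time $T$, the system
$$
x_0=\mu+D_{-1}\xi,\qquad x_{t+1}=A_tx_t+B_tu_t+D_t\xi,\qquad y_t=C_tx_t+F_t\xi, \tag{4}
$$
with $x_t\in\mathbb R^n$. The row spaces of $D_{-1},F_0,D_0,F_1,\dots$ are mutually orthogonal. Thus the initial state and the noises are uncorrelated. As in [1], nothing is assumed beyond two moments, so they need not be independent.

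A *controller* is a sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_t)$ of at most polynomial growth. This includes feed-forward and recurrent networks of any size. We write $z_t=(x_t,u_t)$ and $z=(z_0,\dots,z_T)$.

Let $\Phi_0=D_{-1}$ and $\Phi_{t+1}=A_t\Phi_t+D_t$. Let $\Pi_t$ be the orthogonal projector onto the span of the rows of $C_k\Phi_k+F_k$, $k\le t$, with $\Pi_{-1}=0$. The effect of past inputs can be subtracted from the outputs. Hence controllers correspond to maps in which $u_t$ is a function of $\Pi_t\xi$, and affine controllers correspond to affine maps [16]. The Kalman estimate $\hat x_t:=x_t-\Phi_t(I-\Pi_t)\xi$ is a function of $\Pi_t\xi$. Since $D_t\Pi_t=0$,
$$
\hat x_0=\mu+\Lambda_0\xi,\qquad \hat x_{t+1}=A_t\hat x_t+B_tu_t+\Lambda_{t+1}\xi,\qquad \Lambda_t:=\Phi_t(\Pi_t-\Pi_{t-1}). \tag{5}
$$

### B. The Price of Linearity

A *problem* consists of a system (4) and convex quadratic losses $L_1(z),\dots,L_M(z)$. The specifications are the risk-aware QCs $\mathcal R_\kappa[L_i(z)]\le0$ of [1]. A loss is *stagewise* if it depends on a single $z_t$. Define
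$$
V_\kappa:=\inf_{\text{all controllers}}\ \max_i\mathcal R_\kappa[L_i(z)],\qquad
V^{\rm aff}:=\inf_{\text{affine controllers}}\ \max_i\mathcal R_1[L_i(z)].
$$

**Definition III.1.** The *price of linearity* of a class of problems is the infimum of those $\kappa>0$ for which $V^{\rm aff}\le V_\kappa$ throughout the class.

It is the largest factor by which nonlinear control can increase the tolerable covariance.

### C. The Price in Terms of the State Dimension

**Theorem III.1.** For every controller, with trajectory $z$, there is an affine controller $u_t=\bar u_t+K_t(\hat x_t-\bar x_t)$, with trajectory $z^{\rm aff}$, such that
$$
\mathcal R_1[L(z_t^{\rm aff})]\le\mathcal R_{\kappa(n)}[L(z_t)] \tag{6}
$$
for all $t$ and all affine $L$. If $(n-1)(1-\varepsilon)\ge1$, then (6) holds for all convex quadratic $L$.

For every $n$ and $\varepsilon$, the price of linearity for stagewise affine losses is exactly $\kappa(n)$. Under the condition above, the same is true for stagewise convex quadratic losses.

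*Proof:* See Appendix B for (6) and Section IV-B for sharpness. ∎

The affine controller does not depend on the losses. The factor does not depend on the horizon or on the numbers of inputs, outputs and constraints. For scalar systems with hyperplane constraints, affine control is exactly optimal. The condition on $n$ holds when $n\ge3$ and $\varepsilon\le1/2$, and it can always be met by padding the state with zeros.

### D. Dimension-Free Prices

In regulation problems, constraints usually come in symmetric pairs. The price is then a universal constant.

**Theorem III.2.** Consider the problems in which $\mu=0$ and the losses come in pairs $\pm c_i^\top z-d_i$. Their price of linearity is exactly $\kappa(4/\pi)$.

*Proof:* See Appendix C and Section IV-B. ∎

On such problems, no controller tolerates a noise standard deviation more than $2/\sqrt\pi\approx1.13$ times the one tolerated by the best linear controller.

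**Theorem III.3.** For every problem with $M$ losses and every $\delta\in(0,1)$,
$$
V^{\rm aff}\le V_{\kappa(\gamma)},\qquad \gamma=\frac{2\ln(2M/\delta)+(1-\varepsilon)^{-1}}{1-\delta}. \tag{7}
$$
For fixed $\varepsilon$, the price of linearity of this class is $(2+o(1))(1-\varepsilon)\ln M$ as $M\to\infty$.

*Proof:* See Appendix D for (7), and take $\delta=1/\ln M$ for the asymptotic upper bound. Sharpness is shown in Section IV-B. ∎

### E. What the QC/SDP Test Can Certify

Suppose that the controller is built from ReLU neurons and affine maps. Unroll the closed loop and order the neurons so that $h_j=(p_j)^+$, with $p_j$ affine in $(\xi,h_1,\dots,h_{j-1})$. The trajectory $z$ is then affine in $(\xi,h)$. Let $\ell\ge1$ bound the number of neurons on any path. In the one-step setting of [1], $\ell$ is the number of hidden layers.

A loss $L$ is *certified at noise level $\kappa$* if there are a quadratic $q$ with $\mathcal R_\kappa[q]\le0$ and multipliers $\lambda_j\in\mathbb R$ and $\nu_j,\eta_j,\lambda_{ij}\ge0$ such that, for all real vectors $(\xi,h)$,
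$$
\begin{aligned}
L(z)&+\sum_j\big[\lambda_jh_j(p_j-h_j)+\nu_j(h_j-p_j)+\eta_jh_j\big]\\
&+\sum_{i<j}\lambda_{ij}(h_i-h_j)(p_i-p_j-h_i+h_j)\le q(\xi).
\end{aligned} \tag{8}
$$
This is the LMI $M_{\rm in}+M_{\rm mid}+M_{\rm out}\preceq0$ of [1] with its ReLU multipliers. The input QC $q$ and the multipliers may be optimized separately for each loss.

**Theorem III.4.** Fix a ReLU controller.

(a) There is an affine controller with $\mathcal R_1[L(z^{\rm aff})]\le0$ for every convex quadratic $L$ that is certified at noise level $1$ with all $\lambda_{ij}=0$.

(b) Let $\varepsilon\le3/4$. There is an affine controller with $\mathcal R_1[L(z^{\rm aff})]\le0$ for every convex quadratic $L$ that is certified at noise level $\kappa(2e(\ell+1))$.

*Proof:* See Appendix E. ∎

Part (a) resembles the classical fact that a sector certificate also covers every linear gain in the sector. That argument does not apply directly, because no affine replacement of the ReLU satisfies all the equality and sign constraints in (8).

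## IV. APPLICATIONS

### A. Synthesis and Closed-Loop Reachability

For $u_t=\bar u_t+K_t\Pi_t\xi$, the trajectory is affine in $(\bar u,K)$. The SDP formula for quadratic losses [5] and a Schur complement therefore express $V^{\rm aff}$ as one SDP. Theorems III.1–III.3 make both outcomes of this SDP informative. If $V^{\rm aff}<0$, it yields a safe controller. If $V^{\rm aff}>0$, no controller of any architecture is safe at the stated noise level.

Theorem III.1 also applies to reachability. Under its condition on $n$, every risk-aware ellipsoid or half-space that is valid for the neural closed loop at noise level $\kappa(n)$ is valid for a single affine closed loop at noise level $1$.

### B. Actuator Allocation

One family of examples proves all three sharpness claims. Let $\Theta$ be a finite set of unit vectors in $\mathbb R^n$, and let $\operatorname{av}$ denote the average over $\theta\in\Theta$. The controller observes $x_0=\xi$ and must cancel it using one actuator for each direction:
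$$
x_1=x_0-n\operatorname{av}(\theta u_\theta).
$$
The losses are $\pm(x_1)_k$ for $k\le n$ and $u_\theta-\bar d$ for $\theta\in\Theta$, together with one of the following:

- **Type A:** the single loss $-\operatorname{av}u_\theta$.
- **Type B:** the losses $-u_\theta-\bar d$ for $\theta\in\Theta$.

**Proposition IV.1.** Let $0<\kappa<\kappa(\gamma)$. In each case below, there are a bound $\bar d$ and a ReLU controller with one hidden layer for which $\max_i\mathcal R_\kappa[L_i(z)]<V^{\rm aff}$.

1. The problem has Type A, $\Theta=-\Theta$, $\operatorname{av}\theta\theta^\top=I/n$, the convex hull of $\Theta$ contains the centered ball of radius $\rho$, and $\gamma=n\rho^2$.
2. The problem has Type B, $0<\gamma<4/\pi$, and $n$ and $\Theta$ are suitably chosen.

*Proof:* See Appendix F. ∎

Case 2 completes Theorem III.2. For Theorem III.1, apply case 1 to a fine net of the sphere that is invariant under signed permutations of the coordinates. Then $\rho$ is arbitrarily close to $1$.

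For Theorem III.3, let $n=\lceil\ln^2M\rceil$ and $N=\lfloor(M-1)/(2n)\rfloor-1$. Let $\Theta$ consist of $N$ independent uniformly random orthonormal bases and their negatives. The Type A problem then has at most $M$ losses.

Fix $\delta\in(0,1)$ and put $t^2=(2-\delta)\ln N$. For a uniform unit vector $\theta$ and a fixed unit vector $y$, the density of $\sqrt n\,\theta^\top y$ at $v$ is proportional to $(1-v^2/n)^{(n-3)/2}$. Hence $\sqrt n\,\theta^\top y\ge t$ has probability $N^{-1+\delta/2+o(1)}$. The sphere has an $n^{-1/2}$-net of size at most $(3\sqrt n)^n$. Using one vector from each basis, the probability that some net point $y$ has $\max_{\theta\in\Theta}\sqrt n\,\theta^\top y<t$ is at most
$$
(3\sqrt n)^n\exp\big(-N^{\delta/2+o(1)}\big)\to0 .
$$
So some $\Theta$ has $\rho\ge(t-1)/\sqrt n$, which gives $\gamma\ge(2-\delta-o(1))\ln M$. This completes Theorem III.3.

The same examples show that the LMI is incomplete in a way that retraining or widening the network cannot repair.

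**Corollary IV.1.** Let $\varepsilon\le3/4$ and $\kappa(2e(\ell+1))\le\kappa<\kappa(n)$. There is a one-step problem with $n$ states and affine losses that a network with one hidden layer satisfies at noise level $\kappa$, but for which no network with at most $\ell$ hidden layers has all losses certified at that level.

*Proof:* Take a Type A problem from Proposition IV.1. Subtract from all losses a constant strictly between the two sides of its inequality. The network is then safe and $V^{\rm aff}>0$. By Lemma II.1, a certificate at level $\kappa$ is valid at every lower level. Theorem III.4(b) would then give $V^{\rm aff}\le0$. ∎

### C. Chance Constraints

For quadratic losses, a WC-CVaR constraint is equivalent to the chance constraint $\sup_{\mathbb P\in\mathcal P_\kappa}\mathbb P(L>0)\le\varepsilon$ [5]. This underlies the coincidence of the safe sets of [1] and [3]. It also means that the two specifications admit the same affine controllers. For neural controllers they differ, and Theorem III.1 has no counterpart.

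**Proposition IV.2.** For every $\kappa>0$, there is a problem with $n=2$ and stagewise affine losses in which a ReLU controller meets all chance constraints at noise level $\kappa$, while no affine controller meets them at noise level $1$.

*Proof:* See Appendix G. ∎

## V. CONCLUSIONS AND FUTURE WORKS

We determined the worst-case gain of nonlinear over affine control under moment-based WC-CVaR constraints. It is less than $4/\pi$ for symmetric two-sided constraints. In general it grows linearly with the state dimension and logarithmically with the number of constraints. The QC/SDP test certifies none of this gain with neuron-wise multipliers, and at most a width-independent part with pairwise multipliers.

We do not know whether the dependence on $\ell$ in Theorem III.4(b) is necessary. Our results assume one common risk level and allow dependent noise. The prices for mixed risk levels and for independent noise remain to be determined.

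## APPENDIX

### A. Proofs of Lemmas II.1 and II.2

*Lemma II.1.* The mixture $\mathbb P=\varepsilon\mathbb Q+(1-\varepsilon)\mathbb Q'$ lies in $\mathcal P_\kappa$ exactly when $\mathbb Q'$ has mean $-m/r^2$ and second moment $(\kappa I-\varepsilon X)/(1-\varepsilon)$. Such a $\mathbb Q'$ exists exactly when this matrix dominates $mm^\top/r^4$, which is (1). In that case, for every $\beta$,
$$
\beta+\varepsilon^{-1}\mathbb E_{\mathbb P}(L-\beta)^+\ge\beta+\mathbb E_{\mathbb Q}(L-\beta)^+\ge\mathbb E_{\mathbb Q}L .
$$
Conversely, the CVaR under $\mathbb P$ equals $\mathbb E_{\mathbb Q}L$, where $\varepsilon\mathbb Q$ is a part of $\mathbb P$ of mass $\varepsilon$ on which $L$ is largest. This $\mathbb Q$ is a tail law by the equivalence above. ∎

*Lemma II.2.* By symmetry, $\mathbb E\psi=0$, and $\mathbb E[\psi\psi^\top/W]=G$ follows by averaging over $\pm\psi$. This gives statement 1. Statement 3 holds because the third moments vanish. For statement 2,
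$$
0\preceq\operatorname{Cov}_{\mathbb Q}(y-Y\Sigma\varphi)=\operatorname{Cov}_{\mathbb Q}y-2Y\Sigma Y^\top+Y\Sigma G\Sigma Y^\top\preceq\operatorname{Cov}_{\mathbb Q}y-Y\Sigma Y^\top. \qquad ∎
$$

### B. Proof of Theorem III.1

We build the affine controller and a test noise together, forward in time. Each gain is the regression of the given controller on a vector $\zeta_t$, which represents the normalized estimate of the affine loop. Keeping $\zeta_t$ on a sphere makes all the affine densities that we need positive. Put $s=r\sqrt n$.

**Step 1: construction.** Write the estimate of the affine loop as $\bar x_t+H_t\xi$, with $\bar x_0=\mu$ and $H_0=\Lambda_0$. Define
$$
S_t=(H_tH_t^\top)^{1/2},\qquad U_t=H_t^\top S_t^\dagger .
$$
Then $U_t$ is a partial isometry, $\Pi_tU_t=U_t$, $H_t=S_tU_t^\top$ and $H_tU_t=S_t$.

We construct bounded symmetric pairs $(g_t,\zeta_t)$ such that $\zeta_t$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, $\ \Pi_kg_t=g_k$ for $k\le t$, and
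$$
\mathbb E\,g_tg_t^\top=\Pi_t,\qquad \mathbb E\,g_t\zeta_t^\top=U_t,\qquad \mathbb E\,\hat x_t=\bar x_t,\qquad \mathbb E\,\hat x_t\zeta_t^\top=sS_t. \tag{9}
$$
Here $\hat x_t$ and $u_t$ are the signals of the *given* controller when $\Pi_t\xi=sg_t$.

Suppose this has been done up to time $t$. Set
$$
\bar u_t=\mathbb E u_t,\qquad Y_t=\mathbb E[u_t\zeta_t^\top]/s,\qquad K_t=Y_tS_t^\dagger .
$$
The affine input is $\bar u_t+Y_tU_t^\top\xi$. By (5),
$$
\bar x_{t+1}=A_t\bar x_t+B_t\bar u_t,\qquad H_{t+1}=\Gamma U_t^\top+\Lambda_{t+1},\qquad \Gamma:=A_tS_t+B_tY_t .
$$
Let $\Pi'=\Pi_{t+1}-\Pi_t$, $\ R=U_{t+1}^\top U_t$ and $J=\Pi'U_{t+1}$. The formula for $H_{t+1}$ shows that the range of $\Pi_tU_{t+1}$ lies in that of $U_t$. Hence
$$
U_{t+1}=U_tR^\top+J,\qquad RR^\top+J^\top J=U_{t+1}^\top U_{t+1}\preceq I. \tag{10}
$$

Take a singular value decomposition $R=O_1\operatorname{diag}(c_j)O_2$, where $c_j\in[0,1]$. Draw new independent signs $\omega_j$ with means $c_j$, and put
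$$
\zeta_{t+1}=O_1\operatorname{diag}(\omega_j)O_2\,\zeta_t .
$$
This vector is again uniform on the sphere. The difference $v=\zeta_{t+1}-R\zeta_t$ has mean zero given the past, and its covariance is $\Delta=I-RR^\top$. By (10), $J^\top J\preceq\Delta$. Therefore $J\Delta^\dagger\Delta=J$ and $J\Delta^\dagger J^\top\preceq\Pi'$. With a new vector $\omega'$ of independent fair signs, put
$$
g_{t+1}=g_t+J\Delta^\dagger v+(\Pi'-J\Delta^\dagger J^\top)^{1/2}\omega' .
$$
The new pair is bounded and symmetric. The increment $g_{t+1}-g_t$ lies in the range of $\Pi'$ and has mean zero given the past. Its covariance is $\Pi'$, and its cross-covariance with $\zeta_{t+1}$ is $J$. Together with (5) and (10), this gives the first three identities in (9) at time $t+1$. For the fourth,
$$
\mathbb E\,\hat x_{t+1}\zeta_{t+1}^\top=s(\Gamma R^\top+\Lambda_{t+1}J)=sH_{t+1}U_{t+1}=sS_{t+1}.
$$
The same construction starts the induction, with $g_{-1}=0$, $U_{-1}=0$, $\Gamma=0$ and a uniform $\zeta_{-1}$.

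**Step 2: a bound on $G$.** Fix $t$ and drop it from $g,\zeta,U,\Pi$. Fix $\theta$ with $\|\theta\|<1$, and put $a=U^\top\theta$ and $b=(I-\Pi)\theta$. Then $\|a\|^2+\|b\|^2<1$. Let $c=r^2$ if $L$ is affine, and $c=1/\varepsilon$ otherwise.

Apply Lemma II.2 with $\psi=\zeta/s$ and $m=ra$. This is allowed because $|m^\top\psi|\le\|a\|<1$. We claim that
$$
G\preceq c^{-1}(I-aa^\top)^{-1}. \tag{11}
$$
We have $s^2G=\mathbb E\big[\zeta\zeta^\top/(1-(a^\top\zeta)^2/n)\big]$, and the denominator equals $\zeta^\top(I-aa^\top)\zeta/n$. By Cauchy–Schwarz, the integrand is at most $n(I-aa^\top)^{-1}$. This proves (11) for $c=r^2$.

For $c=1/\varepsilon$, rotate so that $a$ lies on the first axis. Then $s^2G$ is diagonal. Its first entry is at most $1/(1-\|a\|^2)$. Each other entry equals
$$
\frac1{n-1}\,\mathbb E\,\frac{n-\zeta_1^2}{1-\|a\|^2\zeta_1^2/n}\le\frac n{n-1},
$$
where $\zeta_1$ is the first coordinate. So $G\preceq(I-aa^\top)^{-1}/((n-1)r^2)$, and (11) follows from $(n-1)(1-\varepsilon)\ge1$.

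**Step 3: the tail law.** Under $\mathbb Q$, set
$$
\xi=sg+\xi',\qquad \xi'=rb-c\,(a^\top\varphi)\,b+\xi'' .
$$
Here $\xi''$ is independent, bounded and centered, with covariance
$$
c(I-\Pi-bb^\top)-c^2(a^\top Ga)\,bb^\top .
$$
This matrix is positive semidefinite, since (11) gives $\|b\|^2(1+c\,a^\top Ga)\le\|b\|^2/(1-\|a\|^2)\le1$. Thus $\Pi\xi'=0$, and $\xi'$ has mean $rb$ and covariance $c(I-\Pi-bb^\top)$.

By (9) and Lemma II.2, $sg$ has mean $rUa$ and second moment $s^2\Pi$, and $\operatorname{Cov}_{\mathbb Q}(sg,\xi')=-cUab^\top$. Put $\theta'=Ua+b$ and $\iota=c-r^2\in\{0,1\}$. Then $\xi$ has mean $r\theta'$, and its second moment $X$ satisfies
$$
X+\theta'\theta'^\top=s^2\Pi+c(I-\Pi)+\iota\,Uaa^\top U^\top+(1-\iota)\theta'\theta'^\top\preceq(s^2+1)I .
$$
So the law of $\xi$ is a $\kappa(n)$-tail law.

**Step 4: comparison.** Let
$$
\bar z=\begin{bmatrix}\bar x_t\\ \bar u_t\end{bmatrix},\quad \hat z=\begin{bmatrix}\hat x_t\\ u_t\end{bmatrix},\quad Z=\begin{bmatrix}S_t\\ Y_t\end{bmatrix},\quad E=\begin{bmatrix}\Phi_t(I-\Pi)\\ 0\end{bmatrix}.
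$$
Under the law of Step 3, the given controller has $z_t=\hat z+E\xi'$. Lemma II.2 and (11) give
$$
\mathbb E_{\mathbb Q}\hat z=\bar z+rZa,\qquad \operatorname{Cov}_{\mathbb Q}\hat z\succeq cZ(I-aa^\top)Z^\top,\qquad \operatorname{Cov}_{\mathbb Q}(\hat z,\xi')=-cZab^\top .
$$
The affine loop has $z_t^{\rm aff}=\bar z+ZU^\top\xi+E\xi$. Drive it by a law with mean $r\theta$ and covariance $c(I-\theta\theta^\top)$. Then $U^\top\xi$ has mean $ra$ and covariance at most $c(I-aa^\top)$. The vector $(I-\Pi)\xi$ has the same mean and covariance as $\xi'$, and the cross-covariance of these two vectors is $-cab^\top$.

Hence $z_t$ and $z_t^{\rm aff}$ have equal means, and the covariance of $z_t$ is at least that of $z_t^{\rm aff}$. Therefore
$$
\mathbb E L(z_t^{\rm aff})\le\mathbb E_{\mathbb Q}L(z_t)\le\mathcal R_{\kappa(n)}[L(z_t)].
$$
Take the supremum over $\theta$ and use (3), in which the covariance is irrelevant for affine $L$. This proves (6). ∎

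### C. Proof of the Upper Bound in Theorem III.2

Fix a controller. Let $g$ be standard Gaussian and $s=r\sqrt{2/\pi}$. Define a linear controller by $u_t=K_t\xi$, with $K_t=\mathbb E[u_t(sg)g^\top]/s$. It is causal, because independence of $\Pi_tg$ and $(I-\Pi_t)g$ gives $K_t=K_t\Pi_t$.

Let $f(\xi)=c_i^\top z$ under the given controller. Since $\mu=0$, the linear controller has $c_i^\top z^{\rm aff}=w^\top\xi$, where $w=\mathbb E[f(sg)g]/s$. Choose a unit vector $\theta$ with $\theta^\top w=\|w\|$.

Let $\mathbb Q_\pm$ be the law of $sg$ under the density $\sqrt{2\pi}\,(\pm\theta^\top g)^+$. Its mean is $\pm r\theta$, and its second moment is $s^2(I+\theta\theta^\top)\preceq(4/\pi)r^2I$. By (2), it is a $\kappa(4/\pi)$-tail law. Thus
$$
2r\|w\|=\mathbb E_{\mathbb Q_+}f-\mathbb E_{\mathbb Q_-}f\le\mathcal R_{\kappa(4/\pi)}[f]+\mathcal R_{\kappa(4/\pi)}[-f].
$$
Since $\mathcal R_1[\pm w^\top\xi]=r\|w\|$, we obtain $V^{\rm aff}\le V_{\kappa(4/\pi)}$. ∎

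### D. Proof of the Upper Bound in Theorem III.3

For an affine controller $\pi$ and $\|\theta\|\le1$, let $J_i(\pi,\theta)$ be the expectation of $L_i(z)$ when $\xi$ has mean $r\theta$ and second moment $I/\varepsilon$. It is convex in the coefficients of $\pi$, viewed as a map of $\xi$, and affine in $\theta$. By (3), $\mathcal R_1[L_i(z)]\le\max_\theta J_i(\pi,\theta)$.

For a probability vector $\alpha$, the sum $\sum_i\alpha_iJ_i(\pi,\theta_i)$ is linear in $(\alpha_i,\alpha_i\theta_i)_i$, which ranges over a compact convex set. By the minimax theorem [20], there are fixed $\alpha_i$ and $\theta_i$ such that
$$
V^{\rm aff}\le\sum_i\alpha_iJ_i(\pi,\theta_i)\quad\text{for every affine }\pi. \tag{12}
$$

Choose orthonormal coordinates in which each $\Pi_t$ projects onto leading coordinates. Consider the martingale in $\mathbb R^d$ whose $k$th coordinate performs a standard Brownian motion during $[k-1,k]$ and is constant otherwise. Stop it when its inner product with some $\theta_i$ reaches $\pm\lambda$, where $\lambda^2=2\ln(2M/\delta)$. Let $g$ be its value at time $d$.

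Each inner product has quadratic variation at most one, so stopping has probability at most $2Me^{-\lambda^2/2}=\delta$. Consequently $D=\mathbb E\,gg^\top$ is diagonal, with $(1-\delta)I\preceq D\preceq I$. Moreover, $g$ is symmetric, $|\theta_i^\top g|\le\lambda$, and $\mathbb E[g\mid\Pi_tg]=\Pi_tg$.

Put $s^2=r^2\lambda^2+1/\varepsilon$, $\ \xi=sD^{-1}g$ and $\psi=g/s$. Drive an arbitrary controller by $\xi$. Let $\pi$ be the affine controller with offsets $\mathbb Eu_t$ and gains $\mathbb E\,u_t\psi^\top$. It is causal by the martingale property, since $D$ commutes with $\Pi_t$. Because $\mathbb E\,\xi\psi^\top=I$, its trajectory has offset $\mathbb Ez$ and linear part $Z=\mathbb E\,z\psi^\top$.

Apply Lemma II.2 with $m=r\theta_i$. Here $G\preceq I/(s^2-r^2\lambda^2)=\varepsilon I$. Under $\mathbb Q$, the trajectory $z$ therefore has mean $\mathbb Ez+rZ\theta_i$ and covariance at least $ZZ^\top/\varepsilon$. Hence $J_i(\pi,\theta_i)\le\mathbb E_{\mathbb Q}L_i(z)$.

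Under $\mathbb Q$, the vector $\xi$ has mean $r\theta_i$ and second moment $s^2D^{-1}\preceq\gamma r^2I$. By (2), $J_i(\pi,\theta_i)\le\mathcal R_{\kappa(\gamma)}[L_i(z)]$. Now (12) gives (7). ∎

### E. Proof of Theorem III.4

We construct random variables that satisfy the ReLU constraints in expectation and have the means of an affine network.

Use $a_j=2h_j-p_j$ in place of $h_j$. This is an invertible triangular change of variables, and the true network has $a_j=|p_j|$. The multiplier terms in (8) have nonnegative expectation if
$$
\mathbb Ea_j\ge|\mathbb Ep_j|,\qquad \mathbb Ea_j^2=\mathbb Ep_j^2,\qquad \mathbb Ea_ia_j\ge\mathbb Ep_ip_j. \tag{13}
$$
The last condition is needed only in part (b). If (13) holds and $\xi$ has a $\kappa$-tail law, then $\mathbb EL(z)\le\mathbb Eq(\xi)\le0$ for each $L$ certified at level $\kappa$.

**A reduction.** It suffices to find random variables $\xi,a_j^\circ$, with induced $p_j^\circ$ and $z^\circ$, such that
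$$
\mathbb Ea_j^\circ\ge|\mathbb Ep_j^\circ|,\qquad \delta_j:=\mathbb E(p_j^\circ)^2-\mathbb E(a_j^\circ)^2\ge0, \tag{14}
$$
and, for part (b),
$$
\mathbb Ep_i^\circ p_j^\circ\le\mathbb Ea_i^\circ a_j^\circ+\sqrt{\delta_i\delta_j}. \tag{15}
$$
Indeed, let $\omega$ be an independent fair sign. Process the neurons in order. The earlier choices determine $p_j=p_j^\circ+c_j\omega$, and we set $a_j=a_j^\circ+(\delta_j+c_j^2)^{1/2}\omega$. The first two conditions in (13) follow from (14). The third follows from (15) and
$$
(\delta_i+c_i^2)^{1/2}(\delta_j+c_j^2)^{1/2}\ge\sqrt{\delta_i\delta_j}+c_ic_j .
$$
Since $z-z^\circ$ is a constant vector times $\omega$, convexity gives $\mathbb EL(z^\circ)\le\mathbb EL(z)\le0$.

**Part (a).** Replace the neurons in order. When $p_j^\circ=b_j+w_j^\top\xi$, let $a_j^\circ$ be the chord of $|\cdot|$ over $[b_j-r\|w_j\|,\,b_j+r\|w_j\|]$, evaluated at $p_j^\circ$. If $w_j=0$, take $a_j^\circ=|b_j|$. This defines a causal affine controller with trajectory $z^\circ$.

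Give $\xi$ one of the laws in (3). Then $\mathbb Ep_j^\circ$ lies in the interval, where the chord dominates $|\cdot|$. This is the first condition in (14). If $\sigma_j\in[-1,1]$ is the slope of the chord, comparing roots and leading coefficients gives
$$
(p_j^\circ)^2-(a_j^\circ)^2=(1-\sigma_j^2)\big((w_j^\top\xi)^2-r^2\|w_j\|^2\big).
$$
Since $\mathbb E\,\xi\xi^\top=I/\varepsilon-\theta\theta^\top\succeq r^2I$, we have $\delta_j\ge0$. Hence $\mathbb EL(z^\circ)\le0$, and (3) completes the proof.

**Part (b).** We shrink the fluctuations slightly at each neuron, which leaves room for (15). Put $\rho^2=\ell/(\ell+1)$ and $s^2=2e(\ell+1)r^2$. On $\mathcal H=(\mathbb R^d)^{\ell+1}$, with elements $f=(f^0,\dots,f^\ell)$, define
$$
\langle f,g\rangle=s^2\sum_{j,k}\rho^{|j-k|}(f^j)^\top g^k,\qquad w(f)=\sum_k\rho^{-k}f^k .
$$
This is an inner product, because $(\rho^{|j-k|})$ is the covariance matrix of a nondegenerate autoregression. We have $\langle f,(0,\dots,0,v)\rangle=s^2\rho^\ell v^\top w(f)$ and $\rho^{2\ell}\ge1/e$. Cauchy–Schwarz therefore gives
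$$
\|f\|_{\mathcal H}^2\ge2(\ell+1)r^2\|w(f)\|^2. \tag{16}
$$
When $f^\ell=0$, let $\mathsf Sf=\rho\,(0,f^0,\dots,f^{\ell-1})$. Then $\langle\mathsf Sf,\mathsf Sg\rangle=\rho^2\langle f,g\rangle$ and $w(\mathsf Sf)=w(f)$.

Fix $\theta$ with $\|\theta\|<1$, and put $\tau(f)=r\theta^\top w(f)$. By (16), $\|\tau\|^2\le1/(2(\ell+1))$. Hence there are Gaussian variables $[f]$, linear in $f$, with
$$
\mathbb E[f]=\tau(f),\qquad \mathbb E\big([f][g]\big)=\langle f,g\rangle .
$$
Let $\xi_k=[(e_k,0,\dots,0)]$, where $e_k$ is the $k$th unit vector. Then $\xi$ has mean $r\theta$ and second moment $s^2I$. By (2), it has a $\kappa(2e(\ell+1))$-tail law.

Let $\zeta=(\zeta_1,\zeta_2)$ be uniform on the circle of radius $\sqrt2$. Process the neurons in order. When $p_j^\circ=b_j+[f_j]$, set $a_j^\circ=\alpha_j+\sigma_j[\mathsf Sf_j]$, where
$$
\alpha_j=\mathbb E\big|b_j+\|f_j\|_{\mathcal H}\zeta_1\big|,\qquad \sigma_j\|f_j\|_{\mathcal H}=\mathbb E\Big(\zeta_1\big|b_j+\|f_j\|_{\mathcal H}\zeta_1\big|\Big),
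$$
and $\sigma_j=0$ if $f_j=0$. The depth bound ensures that $f_j^\ell=0$. The quantities $b_j,f_j,\alpha_j,\sigma_j$ do not depend on $\theta$.

Define the affine controller by replacing $a_j=|p_j|$ with $a_j=\alpha_j+\sigma_j(p_j-b_j)$. Since $w(\mathsf Sf)=w(f)$, a signal represented above as $b+[f]$ equals $b+w(f)^\top\xi$ in the affine loop.

To verify (14) and (15), identify a plane containing $f_i$ and $f_j$ isometrically with $\mathbb R^2$. Let the vector $m$ represent $\tau$ on this plane, and apply Lemma II.2 with $\psi=\zeta$. Under $\mathbb Q$, the variables $\tilde p_k=b_k+f_k^\top\zeta$, $k\in\{i,j\}$, have the same first and second joint moments as the $p_k^\circ$. Rotational symmetry gives $\mathbb E(|\tilde p_k|\zeta)=\sigma_kf_k$, so
$$
\mathbb E_{\mathbb Q}|\tilde p_k|=\alpha_k+\sigma_k\tau(f_k)=\mathbb Ea_k^\circ .
$$
This proves the first condition in (14). Next, $G\preceq I/(1-2\|m\|^2)\preceq\rho^{-2}I$. Therefore
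$$
\operatorname{Cov}_{\mathbb Q}\begin{bmatrix}|\tilde p_i|\\ |\tilde p_j|\end{bmatrix}\succeq\rho^2\big(\sigma_k\sigma_l\langle f_k,f_l\rangle\big)_{k,l\in\{i,j\}}\succeq\operatorname{Cov}\begin{bmatrix}a_i^\circ\\ a_j^\circ\end{bmatrix}.
$$
The matrix with entries $\mathbb E_{\mathbb Q}|\tilde p_k\tilde p_l|-\mathbb Ea_k^\circ a_l^\circ$ is thus positive semidefinite, and its diagonal is $(\delta_i,\delta_j)$. Since $\mathbb Ep_i^\circ p_j^\circ\le\mathbb E_{\mathbb Q}|\tilde p_i\tilde p_j|$, this proves the rest of (14) and (15).

Finally, write $z^{\rm aff}=\bar z+Z\xi$. The vector $z^\circ$ has mean $\bar z+rZ\theta$. By (16),
$$
\operatorname{Cov}z^\circ\succeq Z\big(2(\ell+1)r^2I-r^2\theta\theta^\top\big)Z^\top\succeq Z(I-\theta\theta^\top)Z^\top/\varepsilon,
$$
where the last step uses $2(\ell+1)(1-\varepsilon)\ge1$. Since $\mathbb EL(z^\circ)\le0$ for every $\theta$, formula (3) gives $\mathcal R_1[L(z^{\rm aff})]\le0$. ∎

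### F. Proof of Proposition IV.1

Set
$$
\bar d=r\,\frac{1+\gamma r^2+\kappa/\varepsilon}{2(1+\gamma r^2)} .
$$
Since $\kappa<\kappa(\gamma)$, we have $\bar d<r$.

**Affine controllers.** Suppose that $u_\theta=\bar u_\theta+k_\theta^\top\xi$ has all risks at most $\eta$ at noise level $1$. Each row of $I-n\operatorname{av}(\theta k_\theta^\top)$ then has norm at most $\eta/r$. Taking the trace gives $r\operatorname{av}\|k_\theta\|\ge r-\eta$.

In Type A, $\bar u_\theta+r\|k_\theta\|\le\bar d+\eta$ and $\operatorname{av}\bar u_\theta\ge-\eta$. In Type B, $r\|k_\theta\|\le\bar d+\eta$. In both cases, and for every $\Theta$,
$$
V^{\rm aff}\ge(r-\bar d)/3>0. \tag{17}
$$

**Nonlinear controllers.** Write $x=x_0$. We use
$$
u_\theta=\frac{\theta^\top x+\gamma r^2v_\theta(x)}{1+\gamma r^2},\qquad v_\theta(x)\le\chi_\theta(x):=\frac{\gamma r^2+(\theta^\top x)^2}{2\gamma r}.
$$
Under a $\kappa$-tail law with $\mathbb E\,\theta^\top x=t$, condition (1) gives $\mathbb E(\theta^\top x)^2\le\kappa/\varepsilon-t^2/r^2$. Thus
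$$
\mathcal R_\kappa[u_\theta]\le\max_t\frac{t+\frac r2(\gamma r^2+\kappa/\varepsilon-t^2/r^2)}{1+\gamma r^2}=\bar d .
$$
If $|v_\theta|\le\chi_\theta$, the same bound holds for $-u_\theta$. It remains to choose $v$.

*Type A.* Triangulate the boundary of the convex hull of $\Theta$. Barycentric coordinates, extended homogeneously, give continuous functions $\sigma_\theta(x)\ge0$ with
$$
\sum_\theta\sigma_\theta\theta=-\frac xn,\qquad \sum_\theta\sigma_\theta\le\frac{\|x\|}{n\rho}.
$$
By the arithmetic–geometric mean inequality, $\operatorname{av}\chi_\theta\ge\|x\|/\sqrt{n\gamma}=\|x\|/(n\rho)$. Hence $c(x):=\sum_\theta\sigma_\theta/\operatorname{av}\chi_\theta$ lies in $[0,1]$. Put $v_\theta=c\chi_\theta-|\Theta|\sigma_\theta$. Then $\operatorname{av}v_\theta=0$, and $\Theta=-\Theta$ gives $n\operatorname{av}(\theta v_\theta)=x$. So $x_1=0$ and $\operatorname{av}u_\theta=0$, and all risks are at most zero.

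*Type B.* Let $\theta$ be uniform on the unit sphere, with first coordinate $\theta_1$. Then $n^2\,\mathbb E|\theta_1|\,\mathbb E|\theta_1|^3\to4/\pi$ as $n\to\infty$. We can therefore choose $n$ and a continuous, odd, nondecreasing approximation $\varsigma$ of the sign function, with $|\varsigma|\le1$, such that $m_k:=\mathbb E\,\varsigma(\theta_1)\theta_1^k$ satisfy $n^2m_1m_3\ge\gamma$. Put $v_\theta(0)=0$ and
$$
v_\theta(x)=c(x)\,\varsigma\Big(\frac{\theta^\top x}{\|x\|}\Big)\chi_\theta(x),\qquad c(x)=\frac{2\gamma r\|x\|}{n(\gamma r^2m_1+\|x\|^2m_3)}\le1 .
$$
Then $|v_\theta|\le\chi_\theta$. Rotational symmetry gives $n\,\mathbb E\,\theta v_\theta(x)=x$, and hence $n\,\mathbb E\,\theta u_\theta(x)=x$.

The functions $\theta\mapsto\theta u_\theta(x)/(1+\|x\|^2)$ are bounded and equicontinuous, uniformly in $x$. For any $\eta>0$, a sufficiently well distributed finite set $\Theta$ therefore gives $\|x_1\|\le\eta(1+\|x\|^2)$. All risks are then at most $\eta(1+n\kappa/\varepsilon)$, which is below the bound (17) for small $\eta$.

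**One hidden layer.** Both controllers are continuous and grow at most linearly. Networks with one hidden ReLU layer are dense, for the norm $\sup_x|f(x)|/(1+\|x\|^2)$, among continuous functions that are $o(\|x\|^2)$ at infinity. This follows from the Hahn–Banach theorem: a signed measure with finite second moment that annihilates all $(w^\top x+b)^+$ has vanishing one-dimensional projections, and so is zero.

By Lemma II.1, each risk is continuous in this norm. A close enough approximation therefore preserves the strict inequality. ∎

### G. Proof of Proposition IV.2

Choose an integer $T>\kappa$ and put $\bar d=r\sqrt{\kappa T}<rT$. The state $(a_t,f_t)$ is observed, starts at zero, and obeys $a_{t+1}=\xi_{t+1}$ and $f_{t+1}=f_t+u_t$. At time $T$ there are additional inputs $v_\sigma$, indexed by $\sigma\in\{\pm1\}^T$. The constraints are
$$
u_t\ge\pm a_t\ \ (0\le t\le T),\qquad v_\sigma\ge0,\qquad f_T+u_T+\sum_\sigma v_\sigma\le\bar d .
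$$

Take $u_t=|a_t|$ and $v_\sigma=-(\sigma^\top\xi-\bar d)^+$. The first constraints always hold. So does the last, because $f_T+u_T=\max_\sigma\sigma^\top\xi$. By Cantelli's inequality, each constraint $v_\sigma\ge0$ fails with probability at most $1/(1+r^2)=\varepsilon$ at noise level $\kappa$.

For an affine controller at noise level $1$, each chance constraint requires that the mean of the loss plus $r$ standard deviations be nonpositive [19]. For $t\ge1$, one of $u_t\pm\xi_t$ has standard deviation at least one, so $\mathbb Eu_t\ge r$. Also $\mathbb Eu_0\ge0$ and $\mathbb Ev_\sigma\ge0$. The last constraint then forces $rT\le\bar d$, a contradiction. ∎

## REFERENCES

[1] M. Kishida, "Distributionally robust safety verification of neural networks via worst-case CVaR," arXiv:2509.17413, 2025.

[2] M. Fazlyab, M. Morari, and G. J. Pappas, "Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

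[3] M. Fazlyab, M. Morari, and G. J. Pappas, "Probabilistic verification and reachability analysis of neural networks via semidefinite programming," in *Proc. IEEE Conf. Decision and Control*, 2019.

[4] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, 2000.

[5] S. Zymler, D. Kuhn, and B. Rustem, "Distributionally robust joint chance constraints with second-order moment information," *Math. Program.*, vol. 137, 2013.

[6] B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari, "Distributionally robust control of constrained stochastic systems," *IEEE Trans. Autom. Control*, vol. 61, no. 2, 2016.

[7] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[8] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

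[9] K. Murthy and D. Padmanabhan, "Optimality of affine policies in distributionally robust constrained linear control," arXiv:2612.05120, 2026.

[10] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, no. 2, 2010.

[11] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[12] D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Math. Program.*, vol. 130, 2011.

[13] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, "An efficient method to estimate the suboptimality of affine controllers," *IEEE Trans. Autom. Control*, vol. 56, no. 12, 2011.

[14] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

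[15] N. Kumagai and K. Oguri, "On the optimality of Markovian policies for chance-constrained covariance steering," arXiv:2608.22589, 2026.

[16] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, vol. 107, 2006.

[17] R. C. Booton, "Nonlinear control systems with random inputs," *IRE Trans. Circuit Theory*, vol. 1, no. 1, 1954.

[18] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, no. 4, 1951.

[19] G. C. Calafiore and L. El Ghaoui, "On distributionally robust chance-constrained linear programs," *J. Optim. Theory Appl.*, vol. 130, no. 1, 2006.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, 1958.
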